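\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Remark}{\medskip\noindent\emph{Remark: }}

\begin{document}

\title[Optimal closing of a pair trade]
{Optimal closing of a pair trade under a variance bound on the downward jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when to close a pair trade with a stop-loss level, if the spread is mean reverting and driven by an integrable L\'evy process with a Brownian part. For an Ornstein-Uhlenbeck spread with bounded symmetric jumps, Larsson, Lindberg and Warfheimer showed that a barrier rule is optimal, provided that a free boundary problem has a solution which satisfies two inequalities. We assume that the net rate of gain is concave, strictly decreasing and positive at the stop-loss level, as it is in their model. We prove that a solution then exists, and that the one with the lowest barrier satisfies one of the inequalities. If the variance of the downward jumps is at most the Brownian variance, then the solution is unique, both inequalities hold and the barrier is optimal, whatever the shape of the jump distribution. The variance ratio $1$ is best possible when nonlinear drifts and holding costs are allowed. For linear drift and constant cost the best ratio lies in $[1,e]$. With frequent jumps, uniqueness and the optimality of barriers can fail even in the original model.
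\end{abstract}

\maketitle

\section{Introduction}\label{intro}

An investor in a pair trade buys one asset, sells another one short, and waits for the spread between them to return to its usual level. To limit the risk, the position is liquidated if the spread falls to a stop-loss level fixed in advance. It remains to decide when to take the profit. The natural rule is to close as soon as the spread reaches an upper barrier. For an Ornstein-Uhlenbeck spread this was shown to be optimal by Ekstr\"om, Lindberg and Tysk \cite{ELT}. Opportunity costs were added in \cite{Lindberg} and transaction costs in \cite{LeungLi}.

Larsson, Lindberg and Warfheimer \cite{LLW} allowed the spread to jump. It is then no longer clear that a barrier is optimal. A downward jump from a high level may land just above the stop-loss level, where the trade is valuable, while the same jump from a lower level ends the trade. Waiting can therefore be more attractive at the higher level. In this paper we show that a bound on the variance of the downward jumps is enough to make a barrier optimal.

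Let $Z=\{Z_t\}_{t\ge0}$ be an integrable L\'evy process with mean zero, Brownian part $\sigma W$, where $\sigma>0$, and L\'evy measure $\nu$. Thus $\int\min(y^2,|y|)\,\nu(dy)<\infty$. The spread $U$ solves
\begin{equation}\label{sde}
dU_t=m(U_t)\,dt+dZ_t,\quad t>0.
\end{equation}
We fix a stop-loss level $a$, a discount rate $r\ge0$ and a holding cost $c(\cdot)$, and assume throughout that
\begin{itemize}
\item[(H1)] $m$ and $c$ are Lipschitz, and $m'\le-\mu$ a.e.\ for some $\mu>0$;
\item[(H2)] the net rate of gain $f(x)=m(x)-rx-c(x)$ is concave and strictly decreasing on $[a,\infty)$, and $f(a)>0$.
\end{itemize}
Put $\tau_a=\inf\{t\ge0:U_t\le a\}$ and, for $b>a$, $\tau_b=\inf\{t\ge0:U_t\ge b\}$. The value function is
\begin{equation}\label{V}
V(x)=\sup_\tau\E_x\Big[e^{-r(\tau_a\wedge\tau)}U_{\tau_a\wedge\tau}-\int_0^{\tau_a\wedge\tau}e^{-rt}c(U_t)\,dt\Big],
\end{equation}
where $\tau$ ranges over the stopping times of the augmented filtration of $Z$. We say that \emph{a barrier is optimal} if a single rule $\tau=\tau_b$, $\tau=0$ or $\tau=\infty$ attains the supremum for every $x$.

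The \emph{model of} \cite{LLW} is the special case
\begin{equation}\label{model}
m(x)=-\mu x,\quad r=0,\quad c=0,\quad a<0,\quad \nu(dy)=\lambda\varphi(y)\,dy,
\end{equation}
where $\lambda>0$ and $\varphi$ is a continuous symmetric probability density with bounded support.

With the operators
\begin{align*}
\cI w(x)&=\int_\RR\big(w(x+y)-w(x)-yw'(x)\big)\,\nu(dy),\\
\cA w(x)&=\tfrac12\sigma^2w''(x)+m(x)w'(x)-rw(x)+\cI w(x),
\end{align*}
the free boundary problem associated with \eqref{V} reads
\begin{equation}\label{FBP}
\begin{aligned}
\cA u(x)&=c(x), && x\in(a,b),\\
u(x)&=x, && x\notin(a,b),\\
u'(b)&=1.
\end{aligned}
\end{equation}
A solution is a pair $(u,b)$ with $b>a$ and $u\in C(\RR)\cap C^2(a,b)$. The main theorem of \cite{LLW} states, for the model \eqref{model}, that $V=u$ if there is a solution such that
\begin{itemize}
\item[a)] $\cA u(x)\le c(x)$ for $x>b$,
\item[b)] $u(x)\ge x$ for $x\in\RR$.
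\end{itemize}
Existence, uniqueness and b) were conjectured there on the basis of computations, and a) was examined only numerically. Our main result is the following.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] The problem \eqref{FBP} has a solution. There is a solution $(u_*,b_*)$ with smallest barrier, and $u_*(x)>x$ on $(a,b_*)$. In particular it satisfies {\rm b)}.
\item[(ii)] If a solution $(u,b)$ satisfies {\rm a)} and {\rm b)}, then $V=u$ and $\tau_b$ is optimal.
\item[(iii)] Suppose that
\begin{equation}\label{var}
\int_{y<0}y^2\,\nu(dy)\le\sigma^2,
\end{equation}
or only that
\begin{equation}\label{var2}
\int_{y<0}\min\big(y^2,(b_*-a)^2\big)\,\nu(dy)\le\sigma^2.
\end{equation}
Then $(u_*,b_*)$ is the only solution of \eqref{FBP}, and it satisfies {\rm a)}. Hence $V=u_*$ and $\tau_{b_*}$ is optimal. Moreover,
\begin{equation}\label{growth}
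0<V(x)-x\le\frac{|f(b_*)|}{\sigma^2}(b_*-x)^2,\quad a<x<b_*.
\end{equation}
\end{itemize}
\end{theorem}

Part (ii) is the theorem of \cite{LLW} in the wider model. The new content is in (i) and (iii), which establish its hypotheses. The jumps may be asymmetric, unbounded and of infinite variation, and $\nu$ may have atoms or any number of modes. The upward jumps are not restricted by \eqref{var}.

\begin{corollary}\label{cor}
In the model \eqref{model} we have $0<b_*<|a|$. If
\begin{equation}\label{var3}
\lambda\int_\RR\min(y^2,4a^2)\varphi(y)\,dy\le2\sigma^2,
\end{equation}
then \eqref{FBP} has exactly one solution, and $u_*(x)=V(x)=\E_x[U_{\tau_a\wedge\tau_{b_*}}]$ for all $x$.
\end{corollary}

In that model it is thus enough that the jumps carry at most two thirds of the variance of $Z$. The next two theorems show that some such bound is needed.

\begin{theorem}\label{sharp}
Let $\rho>1$. Consider data which satisfy {\rm(H1)} and {\rm(H2)}, with $r=0$, and where $\nu$ has a smooth symmetric density with bounded support and $\int_{y<0}y^2\,\nu(dy)=\rho\sigma^2$. For some such data no barrier is optimal, and for some such data \eqref{FBP} has at least three solutions. If $\rho>e$, then in both cases one can take $m(x)=-x$ and $c$ a positive constant.
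\end{theorem}

\begin{theorem}\label{counter}
In the model \eqref{model}, let $a$, $\mu$ and $\sigma$ be given. There is a smooth $\varphi$ such that, for all large $\lambda$, the problem \eqref{FBP} has at least three solutions, at least two of them violate {\rm b)}, and no barrier is optimal.
\end{theorem}

\Remark By Theorem~\ref{sharp}, the right-hand side of \eqref{var} cannot be enlarged by any constant factor. The examples with $1<\rho\le e$ use a nonlinear drift and a state dependent cost. For linear drift and constant cost we only show that the best factor lies in $[1,e]$, and for the model \eqref{model} only that it is finite and at least $1$. Of the conjectures in \cite{LLW}, existence is true, while uniqueness and b) are false for general $\varphi$. The density in Theorem~\ref{counter} is concentrated near two points, unlike the truncated normal density in their computations.

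\medskip
Other threshold theorems for processes with jumps do not cover this situation. Those in \cite{AMR} and \cite{CM} require all jumps to have the same sign, and there is no stop-loss level. The theorem in \cite{CST} allows jumps of both signs, but it presupposes a suitable representation of the payoff as an expected supremum.

Our proof uses a ratio $\gamma(b)$ of expected gain to expected time. This is the idea behind the Gittins index, see \cite{Karatzas,KM}, and varying a constant charge for continuing goes back to Whittle \cite{Whittle}. The Fredholm argument for a fixed interval follows \cite{LLW} and \cite{GM}. The new step is the quadratic bound in Proposition~\ref{key}, which comes from two coupling inequalities and a continuity argument in $b$.

Theorem~\ref{main} and Corollary~\ref{cor} are proved in Section~\ref{sec:main}, and Theorems~\ref{sharp} and~\ref{counter} in Section~\ref{sec:ex}. Section~\ref{sec:num} contains consequences for the finite element method of \cite{LLW}.

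\section{Proof of Theorem \ref{main}}\label{sec:main}

We first collect some facts about $U$. Let $U$ and $\tilde U$ solve \eqref{sde} with the same $Z$ and with $\tilde U_0-U_0=h\ge0$. Their difference solves an ordinary differential equation, and (H1) gives
\begin{equation}\label{coupling}
he^{-Lt}\le\tilde U_t-U_t\le h,\quad t\ge0,
\end{equation}
where $L$ is the Lipschitz constant of $m$.

\begin{lemma}\label{integr}
For $x>a$ we have $\E_x\int_0^{\tau_a}(1+|U_t|)\,dt<\infty$, and the expectation in \eqref{V} equals
\begin{equation}\label{running}
x+\E_x\int_0^{\tau_a\wedge\tau}e^{-rt}f(U_t)\,dt.
\end{equation}
Moreover, $\E_x\int_0^{\tau_a}e^{-rt}f(U_t)\,dt\to-\infty$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Let $a<x\le M$. On $\{\tau_a>1\}$ we have $a<U_1\le M+m(a)+Z_1$. Hence
\[
\PP_x(\tau_a\le1)\ge p_M:=\PP\big(Z_1\le a-M-m(a)\big),
\]
and $p_M>0$ because $\sigma>0$. The strong Markov property, applied at successive visits to $(a,M]$ at least one time unit apart, gives
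\begin{equation}\label{occ}
\sup_{x>a}\E_x\int_0^{\tau_a}1_{\{U_t\le M\}}\,dt\le1/p_M.
\end{equation}
The function $\ell(x)=\sqrt{1+x^2}$ has bounded first and second derivatives. By (H1), for suitable $C$ and $M$,
\[
(\cA+r)\ell(x)\le C1_{\{x\le M\}}-\tfrac12\mu(1+|x|),\quad x>a.
\]
The first claim follows from It\^o's formula and \eqref{occ}.

In particular $\E_x\tau_a<\infty$. Since $Z$ is the sum of a square integrable L\'evy martingale and a compensated compound Poisson process, $\int_0^{\tau_a\wedge\tau}e^{-rt}\,dZ_t$ has mean zero. Integration by parts now gives \eqref{running}.

By (H2), $f(x)\to-\infty$ as $x\to\infty$. The contribution of $f^+$ to the last expectation in the lemma is therefore bounded, by \eqref{occ}. That of $f^-$ tends to infinity by Fatou's lemma, because \eqref{coupling} shows that $\inf_{t\le1}U_t\to\infty$ a.s.\ as $x\to\infty$.
\end{proof}

We need Dynkin's formula for functions with an integrable second derivative.

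\begin{lemma}\label{dynkin}
Let $I\subset(a,\infty)$ be an open interval. Let $w$ be bounded and continuous on $\RR$ with $w\in W^{2,1}_{\rm loc}(I)$, and let $g$ be a Borel function of at most linear growth. If $\cA w\le-g$ a.e.\ in $I$, then
\[
w(x)\ge\E_x\Big[\int_0^\tau e^{-rt}g(U_t)\,dt+e^{-r\tau}w(U_\tau)\Big]
\]
for $x\in I$ and every stopping time $\tau$ not exceeding the exit time from $I$. The same holds with both inequalities reversed, and hence with equalities.
\end{lemma}

\begin{proof}
For a compact interval $I'\subset I$, Taylor's formula gives
\[
\int_{I'}|w(x+y)-w(x)-yw'(x)|\,dx\le C\min(y^2,|y|).
\]
Thus $\cI w\in L^1_{\rm loc}(I)$, and $\cI$ commutes with mollification inside $I$. Let $w_n$ and $g_n$ be mollifications of $w$ and $g$. Since $m$ and $w'$ are continuous in $I$, we get $\cA w_n\le-g_n+o(1)$ uniformly on $I'$.

Apply It\^o's formula to $w_n$, stopped at the minimum of $\tau$, a fixed time $t$ and the exit time from $I'$. We have $g_n\to g$ a.e.\ and boundedly on $I'$. Since $\sigma>0$, the occupation time formula \cite[Ch.~4]{Protter} shows that $U$ spends no time in a Lebesgue null set. We may therefore let $n\to\infty$. Finally let $t\to\infty$ and $I'\uparrow I$, using Lemma~\ref{integr} and the quasi-left continuity of $U$.
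\end{proof}

\subsection{The boundary value problem}
For $b>a$, let $X_b$ be the space of continuous functions on $\RR$ which vanish outside $(a,b)$ and belong to $W^{2,1}(a,b)$. Their restrictions to $[a,b]$ are in $C^1([a,b])$. The second derivative of $w\in X_b$, as a distribution on $\RR$, is the finite measure
\[
q(dz)=w''(z)1_{(a,b)}(z)\,dz+w'(a+)\delta_a(dz)-w'(b-)\delta_b(dz).
\]
By Taylor's formula, for a.e.\ $x$,
\begin{equation}\label{K}
\cI w(x)=\int K(z-x)\,q(dz),\qquad K(t)=\int_{\{y:\,y/t>1\}}|y-t|\,\nu(dy).
\end{equation}
The kernel $K\ge0$ is locally integrable. On each side of the origin it is continuous and nonincreasing in $|t|$. In particular $tK(t)\to0$ as $t\to0$.

\begin{lemma}\label{bvp}
For each $g\in L^1(a,b)$ there is a unique $R_bg\in X_b$ with $\cA R_bg=-g$ a.e.\ in $(a,b)$. Put $\Lambda_bg=-(R_bg)'(b-)$.
\begin{itemize}
\item[(i)] If $g$ is bounded, then $R_bg(x)=\E_x\int_0^{\tau_a\wedge\tau_b}e^{-rt}g(U_t)\,dt$.
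\item[(ii)] When $(a,b)$ is mapped affinely onto $(0,1)$, the operator $R_b:L^1\to W^{2,1}$ depends continuously in norm on $(b,K)\in(a,\infty)\times L^1_{\rm loc}(\RR)$.
\item[(iii)] If $g\in C([a,b])$, then $R_bg\in C^2(a,b)$.
\item[(iv)] If $g\ge0$ is bounded, then $\Lambda_bg\ge0$. If also $g>0$ on some interval $(b-\delta,b)$, then $\Lambda_bg>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $\cI:X_b\to L^1(a,b)$ is compact. For smooth $K$ this follows from \eqref{K} and the Arzel\`a-Ascoli theorem, and in general we approximate $K$ in $L^1_{\rm loc}$. Hence $\cA:X_b\to L^1(a,b)$ is a compact perturbation of the isomorphism $w\mapsto\frac12\sigma^2w''$. It is injective by Lemma~\ref{dynkin}, and so it is invertible by Fredholm's alternative. Lemma~\ref{dynkin} also gives (i). The rescaled operator $\cA$ is norm continuous in $(b,K)$, because dilations act continuously on $L^1_{\rm loc}$. The same is then true of its inverse, which is (ii).

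To prove (iii), let $w=R_bg$ and $\chi\in C_c^\infty(a,b)$. The equation and \eqref{K} give, a.e.\ on $\RR$,
\begin{multline*}
\tfrac12\sigma^2(\chi w'')(x)+\int K(z-x)(\chi w'')(z)\,dz\\
=\chi(x)(rw-mw'-g)(x)+\int K(z-x)\big(\chi(z)-\chi(x)\big)\,q(dz).
\end{multline*}
The right-hand side is bounded and continuous, since $tK(t)\to0$. Write $K=K_1+K_2$, where $\|K_1\|_{L^1}<\sigma^2/2$ and $K_2$ is bounded and continuous, and move the term with $K_2$ to the right. The Neumann series for the remaining convolution equation converges both in $L^1$ and uniformly. Hence $\chi w''$ is continuous.

The first part of (iv) follows from (i). For the second we use Hopf's argument. We may assume that $b-\delta>a$. By (i), $w=R_bg$ is nonnegative, and positive on $(b-\delta,b)$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $(-\infty,b-3\delta/4]$ and $\chi=1$ on $[b-\delta/2,\infty)$. For $\alpha>\max(1,4/\delta)$ put
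\[
\psi(x)=\chi(x)\big((b-x)_++\alpha(b-x)_+^2\big),\qquad I=(b-1/\alpha,b).
\]
In $I$ we have $\psi\le2$, $|\psi'|\le3$ and $\psi''=2\alpha$. For $x\in I$, the integrand in $\cI\psi(x)$ is nonnegative when $y\ge-\delta/4$, by convexity, and it is at least $-2-3|y|$ otherwise. Thus $\cA\psi\ge\sigma^2\alpha-C$ in $I$, with $C$ independent of $\alpha$. Fix $\alpha$ so that $\cA\psi\ge0$ in $I$, and then $\eps>0$ so that $\eps\psi\le w$ outside $I$. Lemma~\ref{dynkin} gives $\eps\psi\le w$ in $I$, and so $\Lambda_bg\ge\eps$.
\end{proof}

\subsection{The free boundary value problem}
For $b>a$ define
\[
T_b=R_b1,\quad \gamma(b)=\frac{\Lambda_bf}{\Lambda_b1},\quad
\beta(b)=\gamma(b)-f(b),\quad v_b=R_b\big(f-\gamma(b)\big).
\]
These depend continuously on $b$, and $v_b'(b)=0$. By Lemma~\ref{bvp}(iv),
\begin{equation}\label{gammabounds}
f(b)<\gamma(b)<f(a).
\end{equation}
Hence $\beta>0$ and $\gamma(a+)=f(a)>0$.

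If $u(x)=x+v(x)$, then $\cA u-c=\cA v+f$. By Lemmas~\ref{dynkin} and~\ref{bvp}, a pair $(u,b)$ therefore solves \eqref{FBP} if and only if
\[
\gamma(b)=0\quad\text{and}\quad u(x)=x+R_bf(x).
\]
Note that adding a constant $\theta$ to $c$ replaces $f$ by $f-\theta$ and $\gamma$ by $\gamma-\theta$.

\begin{lemma}\label{exist}
If $\gamma>0$ on $(a,b)$, then $R_bf>0$ on $(a,b)$. Moreover, $\gamma$ takes every value in $(-\infty,f(a))$.
\end{lemma}

\begin{proof}
Suppose that $w=R_bf$ is not positive on $(a,b)$. Then it attains its minimum over $\RR$, say $-\eta\le0$, at some $z\in(a,b)$, and $w'(z)=0$. We have $w+\eta\ge0$ on $\RR$ and $\cA(w+\eta)=-f-r\eta\le-f$ in $(a,z)$. Lemma~\ref{dynkin} gives $w+\eta\ge R_zf$ in $(a,z)$. Both sides vanish at $z$, so $\Lambda_zf\le-w'(z)=0$. Thus $\gamma(z)\le0$, which proves the first claim.

If $\gamma$ had no zero, then $R_bf(x)>0$ for all $b>x>a$. Letting $b\to\infty$ would give $\E_x\int_0^{\tau_a}e^{-rt}f(U_t)\,dt\ge0$ for all $x$, contrary to Lemma~\ref{integr}. The same argument applies to $f-\theta$ for each $\theta<f(a)$.
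\end{proof}

The next two lemmas rest on \eqref{coupling}, and they hold for every $\nu$.

\begin{lemma}\label{slope}
For $a<z<b$ we have $0\le T_b(z)\le(b-z)\Lambda_b1$.
\end{lemma}

\begin{proof}
Let $a<x<x+\eps\le b$. Start $U$ at $x$ and $\tilde U$ at $x+\eps$, and let $\tau$ be the first time at which one of them is outside $(a,b)$. If $U_\tau\in(a,b)$, then \eqref{coupling} forces $\tilde U_\tau\ge b$ and $U_\tau\ge b-\eps$. Since $T_b\ge0$, Lemma~\ref{dynkin} gives
\[
T_b(x)-T_b(x+\eps)=\E\big[e^{-r\tau}\big(T_b(U_\tau)-T_b(\tilde U_\tau)\big)\big]
\le\max_{[b-\eps,b]}T_b=\eps\Lambda_b1+o(\eps).
\]
Take $\eps=(b-z)/n$, sum over $x=z,z+\eps,\dots,b-\eps$, and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{beta}
If $v_b\ge0$, then $\beta(x)\le\beta(b)$ for $a<x<b$.
\end{lemma}

\begin{proof}
Put $h=b-x$. Start $U$ at $x-\eps>a$ and $\tilde U$ at $b-\eps$, and let $\tau$ be the exit time of $U$ from $(a,x)$. For $t<\tau$ we have $\tilde U_t\in(a,b)$ by \eqref{coupling}. Since $f$ is decreasing and concave,
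\[
f(\tilde U_t)\ge f(U_t+h)\ge f(U_t)+f(b)-f(x),\quad t<\tau.
\]
Lemma~\ref{dynkin} and $v_b\ge0$ now give
\[
v_b(b-\eps)\ge\E\int_0^\tau e^{-rt}\big(f(\tilde U_t)-\gamma(b)\big)\,dt
\ge R_x\big(f-f(x)-\beta(b)\big)(x-\eps).
\]
Divide by $\eps$ and let $\eps\downarrow0$. As $v_b'(b)=0$, we get $0\ge(\beta(x)-\beta(b))\Lambda_x1$.
\end{proof}

We next compare different barriers. Define
\[
s_b(x)=\gamma(b)-f(x)-\int_{y<0}v_b(x+y)\,\nu(dy),\quad x>b.
\]
Let $b'>b$. Since $v_b'(b)=0$, we have $v_b\in X_{b'}$, and $-\cA v_b=f-\gamma(b)+s_b1_{(b,b')}$ a.e.\ in $(a,b')$. Therefore
\begin{equation}\label{id1}
v_{b'}-v_b=\big(\gamma(b)-\gamma(b')\big)T_{b'}-R_{b'}\big(s_b1_{(b,b')}\big).
\end{equation}
Taking the left derivative at $b'$ yields
\begin{equation}\label{id2}
\big(\gamma(b)-\gamma(b')\big)\Lambda_{b'}1=\Lambda_{b'}\big(s_b1_{(b,b')}\big).
\end{equation}

\begin{lemma}\label{variation}
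Assume that $\nu$ is finite, and put
\begin{equation}\label{k}
k(b)=\frac2{\sigma^2}\Big(\beta(b)-\int_{y<0}v_b(b+y)\,\nu(dy)\Big).
\end{equation}
Then $k$ is continuous, $\gamma'(b)=-k(b)/\Lambda_b1$, and
\begin{equation}\label{volterra}
v_b(z)=\int_z^bk(x)\frac{T_x(z)}{\Lambda_x1}\,dx,\quad a<z<b.
\end{equation}
\end{lemma}

\begin{proof}
Continuity follows from Lemma~\ref{bvp}(ii). The function $s_b$ is continuous, with $s_b(b+)=\frac12\sigma^2k(b)$. Let $b'=b+\eps$ and $g=s_b1_{(b,b')}$, and let $w\in X_{b'}$ solve $\frac12\sigma^2w''=-g$. On $(a,b)$ the function $w$ is affine with slope
\[
\frac2{\sigma^2(b'-a)}\int_b^{b'}(b'-x)g(x)\,dx=O(\eps^2).
\]
Hence $w'=O(\eps)$ on $(b,b')$, $w=O(\eps^2)$ everywhere, and $-w'(b'-)=\eps k(b)+o(\eps)$.

Since $\nu$ is finite, the norm of $\cA w+g=mw'-rw+\cI w$ in $L^1(a,b')$ is bounded by $C(\|w\|_{L^1}+\|w'\|_{L^1})=O(\eps^2)$. By Lemma~\ref{bvp}(ii), $R_{b'}g-w=R_{b'}(\cA w+g)$ is $O(\eps^2)$ in $C^1([a,b'])$. Thus $R_{b'}g=O(\eps^2)$ and $\Lambda_{b'}g=\eps k(b)+o(\eps)$.

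By \eqref{id2} and \eqref{id1}, the right derivatives of $\gamma(b)$ and $v_b(z)$ with respect to $b$ are $-k(b)/\Lambda_b1$ and $k(b)T_b(z)/\Lambda_b1$. A continuous function with a continuous right derivative is $C^1$. Since $v_z(z)=0$, we obtain \eqref{volterra}.
\end{proof}

\begin{prop}\label{key}
If $b>a$ and $\int_{(a-b,0)}y^2\,\nu(dy)\le\sigma^2$, then
\begin{equation}\label{quad}
0\le v_b(z)\le\frac{\beta(b)}{\sigma^2}(b-z)^2,\quad a<z<b.
\end{equation}
\end{prop}

\begin{proof}
Assume first that the inequality in the hypothesis is strict, and that $\nu$ vanishes on $(-\eta,\eta)$ for some $\eta>0$. Then $\nu$ is finite. For $a<x<a+\eta$ the integral in the definition of $k(x)$ is zero, so $k(x)>0$.

Let $x_0\in(a,b]$ be any point such that $k>0$ on $(a,x_0)$. By \eqref{volterra}, $v_x\ge0$ for all $x\in(a,x_0]$. By \eqref{k} and Lemma~\ref{beta},
\[
k(x)\le\frac2{\sigma^2}\beta(x)\le\frac2{\sigma^2}\beta(x_0),\quad a<x\le x_0.
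\]
We insert this and Lemma~\ref{slope} in \eqref{volterra}, and find
\begin{equation}\label{quad0}
0\le v_{x_0}(z)\le\frac2{\sigma^2}\beta(x_0)\int_z^{x_0}(x-z)\,dx
=\frac{\beta(x_0)}{\sigma^2}(x_0-z)^2,\quad a<z<x_0.
\end{equation}
Since $v_{x_0}$ vanishes on $(-\infty,a]$, it follows from \eqref{k} that
\[
k(x_0)\ge\frac{2\beta(x_0)}{\sigma^2}\Big(1-\frac1{\sigma^2}\int_{(a-b,0)}y^2\,\nu(dy)\Big)>0.
\]
So the continuous function $k$ has no first zero in $(a,b]$. We may thus take $x_0=b$ in \eqref{quad0}.

In the general case we apply this to $\nu_n(dy)=(1-1/n)1_{\{|y|>1/n\}}\nu(dy)$. The corresponding kernels increase to $K$, and hence converge in $L^1_{\rm loc}$. By Lemma~\ref{bvp}(ii), the inequalities \eqref{quad} pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The function $\gamma$ is continuous, $\gamma(a+)>0$, and $\gamma$ has a zero by Lemma~\ref{exist}. Let $b_*$ be its smallest zero. The same lemma gives $u_*(x)-x=R_{b_*}f(x)>0$ on $(a,b_*)$.

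(ii) The case $x\le a$ is trivial. The function $v(x)=u(x)-x=R_bf(x)$ is in $W^{2,1}_{\rm loc}(a,\infty)$, because $v'(b)=0$. By a) we have $\cA v\le-f$ a.e.\ in $(a,\infty)$, and by b) we have $v\ge0$. Lemma~\ref{dynkin} shows that \eqref{running} is at most $u(x)$ for every $\tau$. By Lemma~\ref{bvp}(i) it equals $u(x)$ for $\tau=\tau_b$.

(iii) Write $b=b_*$. Then $\gamma(b)=0$, $v_b=R_bf$ and $\beta(b)=-f(b)=|f(b)|$. By \eqref{var2}, Proposition~\ref{key} applies. For $x>b$ and $y<0$ it gives
\[
0\le v_b(x+y)\le\frac{\beta(b)}{\sigma^2}\min\big(y^2,(b-a)^2\big).
\]
Using \eqref{var2} once more, we obtain
\[
-f(x)\ge s_b(x)\ge-f(x)-\beta(b)=f(b)-f(x)>0,\quad x>b.
\]
Since $\cA u_*-c=-s_b$ on $(b,\infty)$, this proves a). By \eqref{id2} and Lemma~\ref{bvp}(iv) it also gives $\gamma(b')<0$ for all $b'>b$, so the solution is unique. Finally $V=u_*$ by (ii), and \eqref{growth} follows from (i) and \eqref{quad}.
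\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $f(x)=-\mu x$, so $b_*>0$ by \eqref{gammabounds}. By symmetry $R_{|a|}f$ is odd, and hence it vanishes at $0$. By Lemma~\ref{exist}, $\gamma$ is not positive on all of $(a,|a|)$, so $b_*<|a|$. Thus $b_*-a<2|a|$, and \eqref{var3} implies \eqref{var2}.
\end{proof}

\section{Proofs of Theorems \ref{sharp} and \ref{counter}}\label{sec:ex}

We begin by showing that, for Theorem~\ref{sharp}, it is enough to make $\gamma$ increase somewhere.

\begin{lemma}\label{nonmon}
Suppose that $a<b_1<b_2$ and $\gamma(b_1)<\gamma(b_2)$, and replace the cost $c$ by $c+\theta$. If $\gamma(b_1)<\theta<\gamma(b_2)$, then \eqref{FBP} has at least three solutions. For some $\theta\in[\gamma(b_1),f(a))$ no barrier is optimal.
\end{lemma}

\begin{proof}
We have $\gamma(a+)>\gamma(b_2)$, and $\gamma$ is unbounded below on $(b_2,\infty)$ by \eqref{gammabounds} and Lemma~\ref{exist}. The first claim follows from the intermediate value theorem.

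Let $G_\theta(x)$ denote $V(x)-x$ for the cost $c+\theta$. It is nonnegative, and continuous in $\theta$ because $\E_x\tau_a<\infty$. Suppose that a barrier is optimal for every $\theta\in[\gamma(b_1),f(a))$. The rule $\tau=0$ is not optimal, since $f-\theta>0$ near $a$. Nor is $\tau=\infty$, by Lemma~\ref{integr}. Thus $G_\theta=R_{b(\theta)}(f-\theta)$ for some $b(\theta)\in(a,\infty)$.

From $G_\theta\ge0$ we get $\gamma(b(\theta))\ge\theta$. For $x>b(\theta)$ we have $R_x(f-\theta)\le G_\theta=0$ near $x$, so $\gamma(x)\le\theta$. Consequently,
\begin{equation}\label{nec}
\gamma(b(\theta))=\theta,\qquad\gamma\le\theta\ \text{ on }[b(\theta),\infty).
\end{equation}
The choice $\theta=\gamma(b_1)$ shows that $\gamma$ attains its maximum $\theta^*$ over $[b_1,\infty)$. We may assume that it does so at $b_2$. Note that $\gamma(b_1)<\theta^*<f(a)$.

By \eqref{nec}, $b(\theta)<b_1$ when $\theta>\theta^*$, while $b_2<b(\theta)<b(\gamma(b_1))$ when $\gamma(b_1)<\theta<\theta^*$. Let $\theta\to\theta^*$ from each side, along sequences for which $b(\theta)$ converges. We obtain limits $b^-\le b_1$ and $b^+\ge b_2$, and $b^->a$ because $\gamma(a+)>\theta^*$. By continuity,
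\[
G_{\theta^*}=R_{b^-}(f-\theta^*)=R_{b^+}(f-\theta^*).
\]
The first expression shows that $G_{\theta^*}$ vanishes on $[b_1,\infty)$. The second shows that it is differentiable at $b_1$ and that $\cA G_{\theta^*}=\theta^*-f$ in $(a,b_1)$. Hence $G_{\theta^*}=R_{b_1}(f-\theta^*)$ and $\Lambda_{b_1}(f-\theta^*)=0$. This means that $\gamma(b_1)=\theta^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take $\sigma^2=2$, $r=0$ and, to begin with, $\nu=2\rho(\delta_{-1}+\delta_1)$. Fix $n\ge0$. For a large parameter $\kappa$, put
\[
a=-\kappa,\qquad c(x)=n\kappa\big(1-\kappa(x-a)\big)_+,\qquad m(x)=-x+c(x).
\]
Then $f(x)=-x$, and (H1) and (H2) hold. Define
\[
p(s)=s+n\int_0^s(1-\xi)_+\,d\xi,\qquad
S(s)=\frac{\int_0^se^{-p(\xi)}\,d\xi}{\int_0^\infty e^{-p(\xi)}\,d\xi}.
\]
We claim that, for fixed $t\ge0$ and $b=a+1+t/\kappa$,
\begin{equation}\label{limit}
\lim_{\kappa\to\infty}\kappa\beta(b)=B(t):=1+\rho\int_0^te^{-s}S(t-s)\,ds.
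\end{equation}

Let $\kappa\ge\max(4,t)$ and write $v=v_b$. In $(a,b)$ we have $m\ge\kappa-2$ and $|f-\gamma(b)|\le2$. For $x\in(a,b)$,
\[
(\kappa-2)\E_x[\tau_a\wedge\tau_b]\le\E_x[U_{\tau_a\wedge\tau_b}]-x\le3.
\]
Hence $v$ is uniformly $O(1/\kappa)$, and so is $\cI v(x)=2\rho\big(v(x+1)+v(x-1)-2v(x)\big)$. The equation for $v$ is
\[
v''+mv'=-g,\qquad g(x)=b-x-\beta(b)+\cI v(x),
\]
where $g$ is bounded uniformly in $\kappa$. With $M(x)=\int_a^xm(y)\,dy$ we get
\begin{equation}\label{vprime}
v'=v'(a+)e^{-M}-Q,\qquad Q(x)=\int_a^xe^{M(y)-M(x)}g(y)\,dy=O(1/\kappa).
\end{equation}
We have $M(a+s/\kappa)\to p(s)$, and therefore $\kappa\int_a^be^{-M}\to\int_0^\infty e^{-p}$. The condition $v(b)=0$ gives
\begin{equation}\label{va}
v'(a+)=\int_a^bQ\Big/\int_a^be^{-M}=O(1).
\end{equation}
The condition $v'(b)=0$ then gives $Q(b)=O(e^{-\kappa/2})$. Thus
\begin{equation}\label{Qb}
\kappa^2Q(b)=\int_0^{\kappa+t}e^{M(b-s/\kappa)-M(b)}\big(s-\kappa\beta(b)+\kappa\,\cI v(b-s/\kappa)\big)\,ds\to0.
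\end{equation}
The exponential factor is at most $e^{-s/2}$ and tends to $e^{-s}$. It follows that $\kappa\beta(b)$ is bounded, so that $g(x)=b-x+O(1/\kappa)$.

Consequently $\kappa Q(a+\xi)\to1-\xi$ boundedly for $0<\xi<1$, and $\kappa\int_a^bQ\to1/2$. For fixed $s>0$, integration of \eqref{vprime} from $a$ and from $b$, together with \eqref{va}, now shows that
\[
\kappa v(a+s/\kappa)\to\tfrac12S(s),\qquad\kappa v(b-s/\kappa)\to0.
\]
Since $b-s/\kappa-1=a+(t-s)/\kappa$, we get $\kappa\,\cI v(b-s/\kappa)\to\rho S(t-s)1_{\{s<t\}}$. Dominated convergence in \eqref{Qb} proves \eqref{limit}.

Now $\gamma(b)=-a-1+(\kappa\beta(b)-t)/\kappa$. So the hypothesis of Lemma~\ref{nonmon} holds for large $\kappa$, with $b_i=a+1+t_i/\kappa$, provided that
\begin{equation}\label{Bcond}
B(t_2)-B(t_1)>t_2-t_1\quad\text{for some }0\le t_1<t_2.
\end{equation}
If $\rho>e$, take $n=0$. Then $S(s)=1-e^{-s}$ and $B'(t)=\rho te^{-t}$, so $B'(1)>1$ and \eqref{Bcond} holds. If only $\rho>1$, take $t_1=0$ and $t_2>0$ with $\rho(1-e^{-t_2})>t_2$. As $n\to\infty$ we have $S(s)\to1$ for each $s>0$, so \eqref{Bcond} holds for large $n$.

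Fix such $n$ and $\kappa$. Replace $\nu$ by a measure with a smooth symmetric density, supported close to $\pm1$ and with the same second moment. The kernel $K$ then changes arbitrarily little, so $\gamma(b_1)<\gamma(b_2)$ persists by Lemma~\ref{bvp}(ii). Lemma~\ref{nonmon} gives the required data. The constants $\theta$ there satisfy $0<f(b_1)<\theta<f(a)$. Hence (H2) remains valid, and for $n=0$ the new cost is a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
Dividing $U$ by $|a|$, we may assume that $a=-1$. We construct a supersolution and a subsolution for jumps of size $\pm1.2$. Let
\[
Pw(x)=\tfrac12\big(w(x-1.2)+w(x+1.2)\big),
\]
and choose smooth functions as follows:
\begin{itemize}
\item[--] $0\le\overline w\le2.2$, with $\overline w=2.2$ on $[-1,0.05]\cup[0.15,1.15]$ and $\overline w=0$ on $(-\infty,-1.02]\cup[0.08,0.12]\cup[1.2,\infty)$;
\item[--] $0\le w_1\le0.7$, with support in $[-0.98,-0.87]$ and $w_1=0.7$ on $[-0.95,-0.9]$;
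\item[--] $0\le w_2\le0.3$, with support in $[-0.1,0.28]$ and $w_2=0.3$ on $[-0.05,0.25]$.
\end{itemize}
Put $\underline w=w_1-w_2$. On the intervals
\[
[-1,0.05],\quad[0.05,0.15],\quad[0.15,1.15],\quad[1.15,\infty),
\]
the function $P\overline w-\overline w$ is at most $-1.1$, $0$, $0$ and $1.1$, respectively. On
\[
[-1,-0.87],\quad[-0.87,-0.05],\quad[-0.05,0.25],\quad[0.25,0.3],
\]
the function $P\underline w-\underline w$ is at least $-0.85$, $0$, $0.3$ and $0.35$, respectively. Hence
\[
P\overline w-\overline w\le x-0.02\ \text{ on }[-1,\infty),\qquad
P\underline w-\underline w\ge x+0.02\ \text{ on }[-1,0.3].
\]

Let $\varphi$ be a smooth symmetric density, supported so close to $\pm1.2$ that $|\varphi*w-Pw|\le0.005$ for $w=\overline w$ and $w=\underline w$. For these two functions,
\[
\cA(\mu w/\lambda)=\mu(\varphi*w-w)+O(1/\lambda)
\]
uniformly on $\RR$. Put $\delta=0.01\mu$ and recall that $f(x)=-\mu x$. For all large $\lambda$ we obtain
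\[
\cA(\mu\overline w/\lambda)\le-(f+\delta)\ \text{ in }(a,\infty),\qquad
\cA(\mu\underline w/\lambda)\ge-(f-\delta)\ \text{ in }(a,0.3).
\]
Since $\overline w\ge0$, and $\underline w=0$ outside $(a,0.3)$, Lemma~\ref{dynkin} gives
\begin{equation}\label{comparison}
R_b(f+\delta)\le\mu\overline w/\lambda\ \text{ for all }b>a,\qquad
R_{0.3}(f-\delta)\ge\mu\underline w/\lambda.
\end{equation}
As $\overline w$ vanishes near $0.1$ and $\underline w$ near $0.3$, it follows that $\gamma(0.1)\le-\delta$ and $\gamma(0.3)\ge\delta$. Since $\gamma(a+)>0$ and $\gamma$ is unbounded below on $(0.3,\infty)$, it has a zero in each of $(a,0.1)$, $(0.1,0.3)$ and $(0.3,\infty)$.

For every $b>0.1$, \eqref{comparison} gives $R_bf(0.1)\le-\delta T_b(0.1)<0$. So the last two solutions violate b), and no $\tau_b$ with $b>0.1$ is optimal at $x=0.1$. On the other hand,
\[
V(0.29)-0.29\ge R_{0.3}f(0.29)\ge\delta T_{0.3}(0.29)>0,
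\]
which excludes $\tau=0$ and all $\tau_b$ with $b\le0.1$. The rule $\tau=\infty$ is excluded by Lemma~\ref{integr}.
\end{proof}

\section{Consequences for the numerical solution}\label{sec:num}

We return to the model \eqref{model}. In \cite{LLW} the function $R_bf$ is approximated by piecewise linear finite elements on a uniform mesh with $N$ intervals. The left derivative $F_N(b)$ of the approximation at $b$ is compared with
\[
F(b)=(R_bf)'(b-)=-\gamma(b)\Lambda_b1.
\]
It is shown in \cite[Section~3]{LLW} that, for $0<b_1<b_2$ and all large $N$, the function $F_N$ is continuous on $[b_1,b_2]$ and
\begin{equation}\label{fem}
\max_{[b_1,b_2]}|F-F_N|\le CN^{-1/2}.
\end{equation}
Convergence of the zeros of $F_N$ was left open there.

\begin{corollary}
In the model \eqref{model}, assume \eqref{var3} and let $0<b_1<b_*<b_2$. For all large $N$ the function $F_N$ has a zero $b_N\in(b_1,b_2)$, and $b_N\to b_*$ for any choice of such zeros. If the inequality \eqref{var3} is strict, then $|b_N-b_*|=O(N^{-1/2})$.
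\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{main}, the continuous function $F$ is negative on $(a,b_*)$ and positive on $(b_*,\infty)$. With \eqref{fem} this gives the first two claims. If \eqref{var3} is strict, then \eqref{k} and \eqref{quad} give $k(b_*)>0$, so $\gamma'(b_*)<0$ by Lemma~\ref{variation}. Hence $|F(b)|\ge\delta|b-b_*|$ on $[b_1,b_2]$ for some $\delta>0$, while $|F(b_N)|\le CN^{-1/2}$.
\end{proof}

\Remark The arXiv version of \cite{LLW} reports a computation in which a) fails, for $\lambda=30$, $\sigma=0.2$ and symmetric jumps bounded by $0.05$. For these values
\[
\int_{y<0}y^2\,\nu(dy)\le15\cdot0.05^2=0.0375<0.04=\sigma^2.
\]
By Theorem~\ref{main}, the exact solution satisfies a) for every such jump distribution, and its barrier is optimal.

\end{document}
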